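# The Sharp Concentration Exponent of the Two-Timescale Natural Actor-Critic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Panda and Bhatnagar (2026) give an all-time concentration bound for two-timescale actor-critic and propose extending it to natural actor-critic. We show that their tail estimate does not extend, and we determine what replaces it. Let the critic and the Fisher estimate use steps of order $n^{-\nu}$, let the actor use steps of order $n^{-\sigma}$, and add damping of order $n^{-\rho}$, where $0<\rho\le\infty$. In the worst case, the natural actor is outside a small safe region at some time after $n$ with probability
$$\exp\big(-\Theta(n^{\nu}\log n+n^{\sigma-\rho/2})\big).$$
For ordinary actor-critic this probability is at most $\exp(-cn^\sigma)$, so no vanishing polynomial damping closes the gap. The lower bounds hold in four-state problems with an exact critic, a strongly concave objective and a uniformly nonsingular Fisher matrix. For undamped softmax policies the number of actions is decisive. With two actions the exponent $n^\sigma$ always survives. With three it can fall to $n^\nu\log n$, and with four we give generic conditions under which it does.

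## 1 Introduction

An actor-critic method improves a policy using value estimates learned along the same trajectory. In a two-timescale scheme the critic takes larger steps than the actor, so the actor averages out much of the critic's noise. Natural actor-critic also multiplies each actor increment by an inverse Fisher matrix. In the incremental algorithm of Bhatnagar et al. (2009), this matrix is a moving average maintained on the critic's timescale.

An all-time concentration bound controls the probability that the actor ever leaves a neighbourhood of the optimum after a given time. For ordinary actor-critic, with a large enough step-size constant, the bound of Panda and Bhatnagar (2026) has the tail $\sum_{k\ge n}\exp(-D\varepsilon^4k^\sigma)$ for a deviation $\varepsilon$. Its exponent is set by the slow timescale. They ask for an analogue for two-timescale natural actor-critic, and how natural gradients and learning rates would affect it.

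We answer with upper and lower bounds that match up to constants in the exponent. For their choice $\nu=1/2$, $\sigma=1$, the results are as follows.

| Algorithm | Minus the logarithm of the escape probability |
|---|---|
| Ordinary actor-critic | at least $cn$ |
| Natural, softmax with two actions | at least $cn$ |
| Natural, undamped, softmax as in Theorem 2 | of order $\sqrt n\log n$ |
| Natural, damping $n^{-\rho}$, worst case | of order $\sqrt n\log n+n^{1-\rho/2}$ |

In all our examples the algorithm converges almost surely and the noise is bounded. The slower concentration comes from rare stretches of the trajectory on which the Fisher estimate forgets a direction.

## 2 Related Works

The natural policy gradient is due to Kakade (2001). Bhatnagar et al. (2009) introduced the algorithm studied here and proved asymptotic convergence, assuming that the Fisher estimates and their inverses stay bounded. Panda and Bhatnagar (2024) gave bounds in expectation for a constrained version. They control the inverse by assuming that each outer product of scores is positive definite, which requires a scalar parameter. Wu et al. (2020) and Khodadadian et al. (2023) give bounds in expectation for two-timescale methods that invert no estimated matrix.

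All-time bounds for one timescale appear in Thoppe and Borkar (2019) and Chandak and Borkar (2026). For two timescales, see Borkar and Pattathil (2018), Panda and Bhatnagar (2026), and Singh, Borkar and Moulines (2026). These results use Lipschitz updates, and matrix inversion is not Lipschitz on the set of reachable Fisher estimates. For one timescale, Chen, Maguluri and Zubeldia (2025) and Agrawal, Maguluri and Zubeldia (2026) show how multiplicative noise produces heavy tails.

The degeneration of an exponentially weighted design matrix is known in adaptive control as estimator wind-up (Åström and Wittenmark, 1995). Our contribution is to find how likely it is to dislodge the actor. We borrow the Poisson equation method (Benveniste et al., 1990), exponential supermartingales (as in Chen et al., 2025), the log-determinant inequality of Lai and Wei (1982), and the boundedness of scaled pseudoinverses (Stewart, 1989; Todd, 1990).

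## 3 Background

### 3.1 Markov Decision Process

Let $(S,A,P,r)$ be a finite MDP. Policies $\pi_\theta$ are indexed by a compact convex set $\Theta\subset\mathbb R^d$. Write $P_\theta$ for the state transition matrix, $\mu_\theta$ for its stationary law, and $E_\theta$ for expectation over a stationary transition $(s,a,s')$. The objective is $L(\theta)=E_\theta r(s,a)$. The differential value function $V^\theta$ is normalised to have mean zero under $\mu_\theta$.

The score and the Fisher matrices are
$$\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s),\qquad F_\theta(s)=\sum_a\pi_\theta(a|s)\psi_\theta(s,a)\psi_\theta(s,a)^\top,\qquad F(\theta)=E_\theta F_\theta(s).$$
The policy gradient theorem states that
$$\nabla L(\theta)=E_\theta\big[(r(s,a)-L(\theta)+V^\theta(s')-V^\theta(s))\psi_\theta(s,a)\big].$$

A *softmax* policy has $\pi_\theta(a|s)\propto\exp(\theta^\top\chi(s,a))$ for fixed features $\chi$. Its score is $\chi(s,a)-\sum_b\pi_\theta(b|s)\chi(s,b)$, and the Jacobian of this score is $-F_\theta(s)$.

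### 3.2 Function Approximation

The critic represents values as $\phi(s)^\top v$, with $v$ in a compact convex set $\mathcal V$. Put $\mathbf A_\theta=E_\theta[\phi(s)(\phi(s')-\phi(s))^\top]$. The TD fixed point $v^*(\theta)$ solves $\mathbf A_\theta v+E_\theta[(r(s,a)-L(\theta))\phi(s)]=0$. The approximation error is
$$\epsilon_{\rm app}=\max_{\theta\in\Theta,\,s\in S}|\phi(s)^\top v^*(\theta)-V^\theta(s)|.$$

### 3.3 Two-Timescale Natural Actor-Critic Algorithm

Fix $L_0\in\mathbb R$, $v_0\in\mathcal V$, $\theta_0\in\Theta$ and $G_0\succ0$. At time $t$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$. With $r_t=r(s_t,a_t)$ and $\psi_t=\psi_{\theta_t}(s_t,a_t)$, update
$$
\begin{aligned}
\delta_t&=r_t-L_t+(\phi(s_{t+1})-\phi(s_t))^\top v_t,\\
L_{t+1}&=L_t+\gamma_t(r_t-L_t),\\
v_{t+1}&=\Gamma(v_t+\alpha_t\delta_t\phi(s_t)),\\
G_{t+1}&=(1-\alpha_t)G_t+\alpha_t\psi_t\psi_t^\top,\qquad H_t=G_{t+1}+\kappa_tI,\\
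\theta_{t+1}&=\bar\Gamma(\theta_t+\beta_t\delta_tH_t^{-1}\psi_t).
\end{aligned}
$$
Here $\Gamma$ and $\bar\Gamma$ are the Euclidean projections onto $\mathcal V$ and $\Theta$. The schedules are
$$\alpha_t=\frac{c_\alpha}{(1+t)^\nu},\qquad\gamma_t=\frac{c_\gamma}{(1+t)^\nu},\qquad\beta_t=\frac{c_\beta}{(1+t)^\sigma},\qquad\kappa_t=\frac1{(1+t)^\rho},$$
with $0<\nu<\sigma\le1$, $c_\alpha,c_\gamma\in(0,1)$, $c_\beta>0$ and $0<\rho\le\infty$.

The value $\rho=\infty$ means $\kappa_t=0$, which is the Fisher-matrix algorithm of Bhatnagar et al. (2009) with a projected critic. Replacing $H_t$ by $I$ gives the *ordinary* algorithm of Panda and Bhatnagar (2026).

## 4 Assumptions and Main Results

### 4.1 Assumptions

**Assumption 1 (Ergodicity).** Each $P_\theta$, $\theta\in\Theta$, is irreducible and aperiodic.

**Assumption 2 (Policy).** The policy is positive and differentiable near $\Theta$, and its scores are Lipschitz on $\Theta$.

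**Assumption 3 (Critic).** We have $\|\phi(s)\|\le1$ and $v^*(\theta)\in\mathcal V$. For some $\lambda>0$, $u^\top\mathbf A_\theta u\le-\lambda\|u\|^2$ for all $u$ and all $\theta\in\Theta$.

**Assumption 4 (Nonsingular Fisher matrix).** There is $f_0>0$ such that, for each unit vector $u$, some state $s$ satisfies $u^\top F_\theta(s)u\ge f_0$ for all $\theta\in\Theta$.

For softmax policies this says only that $F$ is nonsingular at one point. Indeed, $u^\top F_\theta(s)u$ is a variance, so $F_\theta(s)\succeq\pi_{\min}F_{\theta'}(s)$, where $\pi_{\min}$ is the least action probability on $\Theta$. Nothing is assumed about $G_t^{-1}$.

**Assumption 5 (Stability).** There are a maximiser $\theta^*$ of $L$ on $\Theta$ and $m>0$ such that
$$\langle F(\theta)^{-1}\nabla L(\theta),\theta-\theta^*\rangle\le-m\|\theta-\theta^*\|^2\qquad(\theta\in\Theta).$$

Strong concavity, which Panda and Bhatnagar (2026) assume, implies this inequality with $I$ in place of $F(\theta)$. Our examples satisfy both conditions.

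### 4.2 Concentration Bound Results

Put $b_n(t)=\sum_{k=n}^t\beta_k$ and
$$\Delta_n=\epsilon_{\rm app}+n^{-\nu/2}+n^{(\nu-\sigma)/2}+\kappa_n,\qquad \Lambda_n(\varepsilon)=n^\nu\log(1+\varepsilon^2n^{\sigma-\nu})+\varepsilon^2n^\sigma\sqrt{\kappa_n}.$$

**Theorem 1 (Upper bound).** Under Assumptions 1–5 there are $c_1,C_1,D,N_0>0$ such that the following holds for $n_0\ge N_0$ and $0<\varepsilon\le1$. With probability at least $1-2\sum_{k\ge n_0}e^{-D\Lambda_k(\varepsilon)}$,
$$\|\theta_t-\theta^*\|\le e^{-c_1b_{n_0}(t-1)}\|\theta_{n_0}-\theta^*\|+C_1(\varepsilon+\Delta_{n_0})\qquad\text{for all }t\ge n_0.$$
One may replace $\Lambda_k(\varepsilon)$ by $\varepsilon^2k^\sigma$ in two special cases:

1. the policy is softmax and $|A|=2$;
2. the algorithm is ordinary actor-critic, and strong concavity replaces Assumptions 4 and 5.

The second case allows a comparison of the two algorithms on the same problem and with the same radius. The lower bounds concern the escape probability
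$$p_n(R)=P\big(\|\theta_t-\theta^*\|>R\text{ for some }t\ge n\big).$$

**Theorem 2 (Lower bound for softmax policies).** Suppose that the policy is softmax, Assumption 1 holds, and $2\sigma-\nu<\rho\le\infty$. Let $\theta^*$ be an interior point of $\Theta$ with $F(\theta^*)\succ0$.

Let $o,\bar s$ be states and $a_0$ an action. Suppose that all transitions within $\{o,\bar s\}$ have positive probability under every action, and that $r(\bar s,a)\ne r(o,a_0)$ whenever $(\bar s,a)\ne(o,a_0)$. Put $z_a=\psi_{\theta^*}(\bar s,a)$ and assume one of the following:

- **(a)** $o=\bar s$, $|A|\ge4$, any three of the $z_a$ are linearly independent, and $c_\gamma\ge c_\alpha$;
- **(b)** all actions have the same feature vector at $o$, $|A|\ge3$, and any two of the $z_a$ are linearly independent.

Then there are $R_0,C>0$ such that $p_n(R)\ge\exp(-Cn^\nu\log n)$ for $R\le R_0$ and all large $n$.

If the features at $\bar s$ are affinely independent, the only linear relations among the scores are multiples of $\sum_a\pi_{\theta^*}(a|\bar s)z_a=0$. The independence conditions then hold automatically. Thus, when $d+1\ge|A|\ge4$, the conditions that case (a) places on transitions, rewards and features hold on an open dense set. The condition $c_\gamma\ge c_\alpha$ includes the common choice $\gamma_t=\alpha_t$.

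**Theorem 3 (Lower bound with damping).** Let $0<\rho<2\sigma$. For Example 3 below there are $R_0,C>0$ such that
$$p_n(R)\ge\exp\big(-C(n^\nu\log n+n^{\sigma-\rho/2})\big)$$
for $R\le R_0$ and all large $n$.

**Corollary 1 (The sharp exponent).** Let $\Lambda_n=n^\nu\log n+n^{\sigma-\rho/2}$, omitting the second term when $\rho=\infty$.

1. Under Assumptions 1–5, for each $R>C_1\epsilon_{\rm app}$ there is $c>0$ with $p_n(R)\le e^{-c\Lambda_n}$ for large $n$. In the special cases of Theorem 1, $p_n(R)\le e^{-cn^\sigma}$.
2. For every schedule in Section 3.3 there is a four-state problem satisfying Assumptions 1–5, with $L$ strongly concave and $\epsilon_{\rm app}=0$, such that $-\log p_n(R)\asymp\Lambda_n$ for every small $R>0$.

*Proof sketch.* For the upper bound, cut time into blocks of length $n^\nu$. Having $j$ poorly excited blocks costs $e^{-cjn^\nu}$ in probability. Together they move the actor by at most a constant times $n^{\nu-\sigma}j\min\{e^{Cj},\kappa_n^{-1/2}\}$. Escape therefore requires $jn^\nu$ to be at least of order $\Lambda_n$.

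For Theorem 2, repeat one state-action pair until the estimate has forgotten the others, and then play a new action twice. The first play moves the actor only by order $\eta=\beta_n/\alpha_n$, because the estimate includes the current score. This move turns the score through an angle of order $\eta$. At the second play the algorithm inverts a matrix built from two scores at that angle, and the step has length at least of order $\eta/\eta=1$.

For Theorem 3, steer the actor to a line on which two scores make an angle of order $\sqrt{\kappa_n}$. It can then travel along that line at speed $\beta_n/\sqrt{\kappa_n}$.

## 5 Examples

Each example has four states, and the next state is uniform whatever the action. The critic feature $\phi(s)\in\mathbb R^3$ lists the coordinates of $\mathbf e_s-\frac14\mathbf 1$ in an orthonormal basis of $\mathbf 1^\perp$. The set $\mathcal V$ is the ball of radius 2. Appendix A.4 verifies Assumptions 1–5, strong concavity and $\epsilon_{\rm app}=0$.

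**Example 1 (Three actions).** The policy is softmax, $d=2$, and the states are $1,2,\bar s,o$. At state $i\in\{1,2\}$ the actions have features $\mathbf e_i,-\mathbf e_i,0$ and rewards $0,0,1$. At $\bar s$ the features are the vertices of a regular simplex centred at zero, and all rewards are 1. At $o$ all features and rewards are zero. The set $\Theta$ is a small ball about zero. Theorem 2(b) applies.

**Example 2 (Four actions).** The policy is softmax, $d=3$, and the states are $1,2,3,\bar s$. At state $i\in\{1,2,3\}$ the features are $\mathbf e_i,-\mathbf e_i,0,0$ and the rewards are $0,0,1,1$. The state $\bar s$ and the set $\Theta$ are defined as in Example 1, except that $r(\bar s,a_0)$ is slightly below 1 for one action $a_0$. Theorem 2(a) applies when $c_\gamma\ge c_\alpha$.

**Example 3 (Quadratic logits).** Let $\theta=(x,y)\in[-r_0,r_0]\times[0,r_0]$ with $r_0$ small. The four states have logits
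$$\ell_1=y,\qquad\ell_2=xy,\qquad\ell_3=x,\qquad\ell_4=y+\tfrac12(x^2+y^2).$$
Actions are pairs $(a,\iota)\in\{-1,1\}^2$, with
$$\pi_\theta(a,\iota|s)=\frac{e^{a\ell_s}}{4\cosh\ell_s},\qquad r(s,(a,\iota))=10\iota-a\mathbf 1\{s=4\}.$$
The score is $(a-\tanh\ell_s)\nabla\ell_s$. The objective is $L=-\frac14\tanh\ell_4$, which is maximised at the boundary point $\theta^*=0$.

## 6 Conclusions and Future Work

Estimating the Fisher matrix on the fast timescale lowers the worst-case concentration exponent from $n^\sigma$ to $n^\nu\log n+n^{\sigma-\rho/2}$. The bound for ordinary actor-critic therefore has no general analogue with the same exponent, although it has one for softmax policies with two actions.

Our bounds match for fixed small radii, and we have not identified the leading constants. The policy in Example 3 is not softmax in linear features. The exact exponent for that subclass when $\rho\le2\sigma-\nu$ remains open, apart from the cases settled by Theorem 1.

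## A Appendix

Constants $c,C>0$ may change from line to line. They depend on the problem, the schedules and the initial values. Outside Section A.2, they do not depend on $n$, $\varepsilon$ or $R$. Throughout, $n$ is large, and $\mathcal F_t$ is the history up to and including $s_t$. The sequences $\theta_t,v_t,L_t,G_t,\delta_t,\psi_t$ are deterministically bounded.

### A.1 Proof of Main Results

We first state four lemmas, which are proved in Section A.3. Put
$$e_t=\theta_t-\theta^*,\qquad q_t=\psi_t^\top G_{t+1}^{-1}\psi_t,\qquad n'=n+\lceil n^\sigma\rceil\le2n.$$
For a constant $g_0>0$, call a time $t$ *degenerate* if $\lambda_{\min}(G_{t+1})<g_0$, and set
$$J_t=\beta_t\big(1+\|H_t^{-1}\psi_t\|\big)\mathbf 1\{t\text{ is degenerate}\}.$$

**Lemma 1.** Under Assumption 2, $\|H_t^{-1}\psi_t\|^2\le q_t/\lambda_{\min}(H_t)$. If $G_i\succeq cI$, then for every $k>i$,
$$\sum_{t=i}^{k-1}\alpha_tq_t\le C\Big(1+\sum_{t=i}^{k-1}\alpha_t\Big).$$
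For softmax policies with two actions, $\|H_t^{-1}\psi_t\|\le Cq_t$ as well.

**Lemma 2.** Under Assumptions 1, 2 and 4, one can choose $g_0$ so that, for $0<\varepsilon\le1$,
$$P\Big(\sum_{n\le t<n'}J_t>C\varepsilon^2\Big)\le e^{-c\Lambda_n(\varepsilon)}.$$
For softmax policies with two actions, the right side can be replaced by $e^{-c\varepsilon^2n^\sigma}$.

**Lemma 3.** Under Assumptions 1–5 there is $c_2>0$ with the following property. On $[n,n']$ there are adapted sequences $Y_t$ and $U_t\ge0$, and $\mathcal F_{t+1}$-measurable variables $M_t$, such that
$$\big|Y_t-\|e_t\|^2\big|\le C\Delta_n^2,\qquad E[M_t|\mathcal F_t]=0,\qquad M_t^2\le CU_t,$$
and
$$Y_{t+1}\le(1-c_2\beta_n)Y_t+\beta_n(M_t-c_2U_t)+C\beta_n\Delta_n^2+CJ_t.\tag{1}$$
For ordinary actor-critic under strong concavity, the same holds with $J_t=0$.

**Lemma 4.** Under Assumptions 1 and 2, for any $\theta^*\in\Theta$, almost surely as $t\to\infty$,
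$$\|G_t-F(\theta^*)\|+|L_t-L(\theta^*)|\le C\max_{t/2\le i\le t}\|e_i\|+o(1).$$

#### A.1.1 Proof of Theorem 1

For $n\le i<n'$, the weights $\omega_i=(1-c_2\beta_n)^{-(i+1-n)}$ lie in $[1,C]$. By Hoeffding's lemma, a small constant $\vartheta>0$ satisfies
$$E[e^{\vartheta\omega_iM_i}|\mathcal F_i]\le e^{C\vartheta^2\omega_i^2U_i}\le e^{\vartheta c_2\omega_iU_i}.$$
The maximal inequality for nonnegative supermartingales now gives
$$\beta_n\sum_{i=n}^{t-1}\omega_i(M_i-c_2U_i)\le\varepsilon^2\qquad(n\le t\le n')$$
except with probability $e^{-\vartheta\varepsilon^2/\beta_n}$.

Iterate (1) and apply Lemma 2. Since $\Lambda_n(\varepsilon)\le2\varepsilon^2n^\sigma$, outside an event of probability $2e^{-D\Lambda_n(\varepsilon)}$ we have
$$\|e_t\|^2\le e^{-c_2b_n(t-1)}\|e_n\|^2+C(\varepsilon^2+\Delta_n^2)\qquad(n\le t\le n').\tag{2}$$
In the two special cases the exceptional probability is at most $2e^{-D\varepsilon^2n^\sigma}$.

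Apply (2) on consecutive windows starting at $n_0$. Each full window has $b_n(n'-1)\ge c$, so the additive errors are bounded by a geometric series. Taking square roots and a union bound over the windows proves the theorem. ∎

#### A.1.2 Proof of Theorem 2

Write $F=F(\theta^*)$, $\Sigma=F_{\theta^*}(\bar s)$ and $z=\psi_{\theta^*}(o,a_0)$. Thus $z=z_{a_0}$ in case (a) and $z=0$ in case (b). Let $A'=\{a:(\bar s,a)\ne(o,a_0)\}$. In both cases, any two of the vectors $z_a$, $a\in A'$, are linearly independent modulo $\mathbb Rz$.

For $Q\succ0$ define $\Pi(Q)=\lim_{k\to\infty}(Q+kzz^\top)^{-1}$. This equals $Q^{-1}$ if $z=0$, and otherwise
$$\Pi(Q)=Q^{-1}-\frac{Q^{-1}zz^\top Q^{-1}}{z^\top Q^{-1}z}.$$
It is positive semidefinite with kernel $\mathbb Rz$.

**Step 1: choosing an action whose score turns.** We claim that there are $a\in A'$ and a matrix $Q$, equal to $F$ or to $(F+z_bz_b^\top)/2$ for some $b\in A'$, such that
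$$\Sigma\Pi(Q)z_a\notin\operatorname{span}(z,z_a).\tag{3}$$

Suppose that $Q=F$ fails for every $a\in A'$, and put $\Pi=\Pi(F)$. Then $\Sigma\Pi z_a\in k_az_a+\mathbb Rz$ for scalars $k_a$. These scalars are positive, because
$$k_az_a^\top\Pi z_a=(\Pi z_a)^\top\Sigma\Pi z_a\ge\pi_{\theta^*}(a|\bar s)(z_a^\top\Pi z_a)^2>0.$$
Fix $a\in A'$. Since $\sum_b\pi_{\theta^*}(b|\bar s)z_b=0$ and $\Pi z=0$, some $b\in A'\setminus\{a\}$ has $z_b^\top\Pi z_a\ne0$. For $Q=(F+z_bz_b^\top)/2$, the Sherman–Morrison formula gives
$$\tfrac12\Sigma\Pi(Q)z_a\in k_az_a-\frac{z_b^\top\Pi z_a}{1+z_b^\top\Pi z_b}k_bz_b+\mathbb Rz.$$
The coefficient of $z_b$ is nonzero, which proves (3).

**Step 2: preparing the estimate.** By monotonicity it suffices to treat one small $R$. We may assume $p_n(R)<1/2$. By Lemma 4, the event
$$\{\|e_{2n}\|\le R,\ \|G_{2n}-F\|\le CR\}$$
then has probability at least $1/4$.

From any history in this event, we will prescribe $O(n^\nu\log n)$ actions and transitions that force an escape. Each prescribed step has conditional probability at least $c$, so this will prove the theorem.

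Put $\alpha=\alpha_{2n}$ and $\eta=\beta_{2n}/\alpha$. The path has length $o(n)$, so $\alpha_t\sim\alpha$ and $\beta_t\sim\alpha\eta$ along it. We write $X\approx X'$ if $\|X-X'\|\le CR+o(1)$. All estimates are uniform over the starting histories.

Walk to $\bar s$ in at most $|S|$ steps. If $Q=(F+z_bz_b^\top)/2$, repeat the transition $(\bar s,b,\bar s)$ until the product of the factors $1-\alpha_t$ first falls below $1/2$. Then move to $o$, arriving at time $t_0$. This takes $O(1/\alpha)$ steps, during which $G_t\succeq cI$. Hence the actor moves by $O(\eta)$, and $G_{t_0}\approx Q$.

**Step 3: forgetting.** Fix $\rho'\in(2\sigma-\nu,\rho)$. Put $\xi_t=\prod_{t_0\le i<t}(1-\alpha_i)$, let $T$ be the first time with $\xi_T\le n^{-\rho'}$, and write $\xi=\xi_T$. Then
$$T-t_0=O(n^\nu\log n),\qquad\kappa_n=o(\xi),\qquad\xi=o(\alpha\eta^2).\tag{4}$$
Play $a_0$ at $o$ for $t_0\le t<T$, with the last transition leading to $\bar s$. Then $L_T=r(o,a_0)+o(1)$. We claim that the actor moves by $o(1)$ and that
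$$G_T=\xi\tilde Q+(1-\xi)\bar\psi\bar\psi^\top,\qquad\tilde Q\approx Q,\qquad\bar\psi\approx z.\tag{5}$$

In case (b) the scores vanish, so the claim holds with $\bar\psi=0$.

In case (a) each transition is a self-loop, so $\delta_t=r(o,a_0)-L_t$. Since $\gamma_t\ge\alpha_t$, we have $|\delta_t|\le C\xi_t$. Also $H_t\succeq c\xi_tI$. Lemma 1, the Cauchy–Schwarz inequality and the identity $\alpha_i\xi_i=\xi_i-\xi_{i+1}$ give
$$\|\theta_t-\theta_T\|\le C\eta\sum_{i=t}^{T-1}\alpha_i\sqrt{\xi_iq_i}\le C\eta\sqrt{\xi_t\log n}.$$
The weight of $\psi_t\psi_t^\top$ in $G_T$ is $\omega_t=\alpha_t\xi/\xi_{t+1}$, and these weights sum to $1-\xi$. Let $\bar\psi$ be the weighted mean of the $\psi_t$. Then
$$\sum_t\omega_t\|\psi_t-\bar\psi\|^2\le\sum_t\omega_t\|\psi_t-\psi_{\theta_T}(o,a_0)\|^2\le C\xi\eta^2\log^2n=o(\xi).$$
Splitting the weighted second moment into its mean and covariance parts proves (5).

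**Step 4: a small step.** Take the transition $(\bar s,a,\bar s)$ at times $T$ and $T+1$. Both TD errors equal $\bar\delta+o(1)$, where $\bar\delta=r(\bar s,a)-r(o,a_0)\ne0$.

Let $B=(1-\alpha_T)G_T+\kappa_TI$. By (4), (5) and Sherman–Morrison, $\xi B^{-1}\approx\Pi(Q)$ and
$$H_T^{-1}\psi_T=\frac{\xi B^{-1}\psi_T}{\xi+\alpha_T\psi_T^\top(\xi B^{-1})\psi_T}.$$
Take $R$ so small that the closed ball of radius $2R$ about $\theta^*$ lies in the interior of $\Theta$. The step has length $O(\eta)$, so the projection is inactive and
$$\frac{\theta_{T+1}-\theta_T}{\eta}\approx\bar\delta\,\frac{\Pi(Q)z_a}{z_a^\top\Pi(Q)z_a}.$$
The score has Jacobian $-F_\theta(\bar s)\approx-\Sigma$. Therefore
$$\psi_{T+1}=\psi_T-\eta\zeta,\qquad\zeta\approx\zeta^*:=\bar\delta\,\frac{\Sigma\Pi(Q)z_a}{z_a^\top\Pi(Q)z_a}.\tag{6}$$

**Step 5: a jump.** Write $H_{T+1}=E+\Psi\Psi^\top$, where $0\prec E\preceq C\xi I$. Up to factors $1+o(1)$, the columns of $\Psi$ are $\bar\psi$, $\sqrt\alpha\,\psi_T$ and $\sqrt\alpha\,\psi_{T+1}$. In case (b), omit $\bar\psi$ here and in the next sentence.

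By (3), for small $R$ the matrix with columns $\bar\psi,\psi_T,\zeta$ has least singular value at least $c$. By (6), that of $\Psi$ is at least $c\sqrt\alpha\,\eta$. Hence $\Psi^\top E^{-1}\Psi\succeq(c\alpha\eta^2/\xi)I$, and (4) gives
$$\Psi^\top H_{T+1}^{-1}\Psi=I-(I+\Psi^\top E^{-1}\Psi)^{-1}=I+o(1).$$
For $u=H_{T+1}^{-1}\psi_{T+1}$, this says that $\alpha\psi_{T+1}^\top u\to1$ and $\alpha\psi_T^\top u\to0$. Subtracting gives $\alpha\eta|\zeta^\top u|\to1$.

The unprojected actor step $\beta_{T+1}\delta_{T+1}u$ therefore has length at least $c_*=|\bar\delta|/(2\|\zeta^*\|)$. This constant does not depend on $R$, so we may take $3R<c_*$. Since $\|e_{T+1}\|\le2R$, the unprojected point is farther than $R$ from $\theta^*$. Its projection is either the point itself or a boundary point of $\Theta$. In both cases $\|e_{T+2}\|>R$. ∎

#### A.1.3 Proof of Theorem 3

Again fix a small $R<r_0$ and assume $p_n(R)<1/2$.

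**Step 1: reaching the line $y=0$.** By Lemma 4, with probability at least $1/2-o(1)$,
$$\|\theta_t\|\le R,\qquad\|G_t-F(0)\|+|L_t|\le CR\qquad\text{for all }t\ge2n.\tag{7}$$
Here $F(0)=\frac14\operatorname{diag}(1,2)$. On this event, the unprojected increment of $y_t$ is $\beta_t(2\delta_t\psi_{t,2}+O(R))$.

The next state is independent of the action, so
$$E[\delta_t\psi_t|\mathcal F_t]=-\mathbf 1\{s_t=4\}\operatorname{sech}^2(\ell_4)\nabla\ell_4.$$
The states are independent and uniform. Thus, on (7), $2\delta_t\psi_{t,2}$ equals $-\frac12+O(R)$ plus two bounded martingale differences. By Chebyshev's inequality, their $\beta_t$-weighted sums over $[2n,3n)$ are $o(\sum\beta_t)$ in probability.

If (7) holds and $y_t>0$ throughout $[2n,3n]$, the projection never acts on $y$ in that interval. Outside an event of probability $o(1)$, we then have
$$y_{3n}-y_{2n}\le-\tfrac14\sum_{2n\le t<3n}\beta_t\le-c.$$
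This is impossible for small $R$. Hence, with probability at least $1/4$, there is a first time $\tau\in[2n,3n]$ at which
$$y_\tau=0,\qquad|x_\tau|\le R,\qquad G_\tau\succeq\tfrac18I,\qquad|L_\tau|\le1.$$

Put $h=\sqrt{\kappa_n}$ and $\beta=\beta_n$. Since $\rho<2\sigma$, we have $\beta=o(h)$. From the stopping time $\tau$ we prescribe an escaping path of length $O(n^\nu\log n+h/\beta)=o(n)$. As before, this suffices. We stop as soon as $\|\theta_t\|>R$, which includes any step at which $x$ is projected.

**Step 2: controlling signs.** Move to state 1, and afterwards use only states 1 and 2. Choose $\iota_t=(-1)^t$. The weights of past rewards in $L_t$ increase with their time index (see the proof of Lemma 4). The alternating rewards therefore contribute $O(\gamma_n)$, and $|L_t|\le2$.

Since $\|v_t\|\le2$, it follows that $4\le\iota_t\delta_t\le16$ at states 1 and 2. There the unprojected step is
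$$\beta_tk_tH_t^{-1}\nabla\ell_{s_t},\qquad k_t=\delta_t(a_t-\tanh\ell_{s_t}),\qquad2\le|k_t|\le24.$$
We can choose the sign of $k_t$ through $a_t$. At state 1, take it positive if $y_t\le h$ and negative otherwise. At state 2, always take it positive.

**Step 3: forgetting the first coordinate.** Stay at state 1 for $\lceil C(n^\nu\log n+h/\beta)\rceil$ steps. Throughout, $c\,\mathbf e_2\mathbf e_2^\top\preceq H_t\preceq CI$, so $c\le(H_t^{-1})_{22}\le C$. Each step moves $y$ in the direction of $h$ by an amount between $c\beta$ and $C\beta$.

No score in this phase has a first component, so the first row of $G_t$ is multiplied by $1-\alpha_t$ at each step. With a large enough constant in its length, the phase ends with
$$|y_t-h|\le C\beta,\qquad|(G_t)_{11}|+|(G_t)_{12}|\le Ch^2.\tag{8}$$

**Step 4: travelling along $y=h$.** Now alternate between states 1 and 2. Put $\mathsf D=\operatorname{diag}(1/h,1)$ and $\tilde H_t=\mathsf DH_t\mathsf D$. The increment of $(hx,y)$ is $\beta_tk_t\tilde H_t^{-1}\mathsf D\nabla\ell_{s_t}$, where
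$$\mathsf D\nabla\ell_1=(0,1)^\top,\qquad\mathsf D\nabla\ell_2=(y/h,x)^\top.$$

Suppose that $y$ has stayed in $[h/2,2h]$ so far in this phase. By (8) and these formulas, the diagonal entries of $\tilde H_t$ are at most $C$ and its off-diagonal entry is $O(R+h)$. The first diagonal entry is at least $\kappa_t/h^2\ge c$. The second is at least $c$, because every other step is at state 1. For small $R$ and large $n$, $\tilde H_t^{-1}$ therefore has diagonal entries in $[c,C]$ and off-diagonal entry $O(R)$. Consequently:

- a step at state 1 moves $y$ in the direction of $h$ by between $c\beta$ and $C\beta$, and changes $hx$ by $O(R\beta)$;
- a step at state 2 increases $hx$ by at least $c\beta$, and changes $y$ by $O(R\beta)$.

For small $R$, a pair of steps moves $y$ in the direction of $h$ by at most $C\beta$. By induction $|y_t-h|\le C\beta$ persists, which justifies the supposition. Each pair also increases $x$ by at least $c\beta/h$. Thus $x>R$ after $O(h/\beta)$ steps. ∎

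### A.2 Proof of Corollary

For part 1, take $n_0=\lceil an\rceil$ with a small constant $a>0$. Then $b_{n_0}(n-1)\ge c_\beta\log(1/a)-o(1)$. Since $\Theta$ is bounded, we can fix $a$ and $\varepsilon$ so that the radius in Theorem 1 is below $R$ for all $t\ge n$. For fixed $\varepsilon$ we have $\Lambda_k(\varepsilon)\asymp\Lambda_k$. Moreover $\inf_{k\ge n_0}\Lambda_k\ge c\Lambda_n$, and $\sum_ke^{-c\Lambda_k}<\infty$ for every $c>0$. The failure probability is therefore at most $e^{-c\Lambda_n}$. The special cases follow in the same way.

For part 2, use Example 3 and Theorem 3 if $\rho<2\sigma$. Use Example 1 and Theorem 2(b) if $\rho>2\sigma-\nu$, in which case $\Lambda_n\asymp n^\nu\log n$. These ranges cover $(0,\infty]$, and part 1 supplies the matching upper bound. ∎

### A.3 Proof of Lemmas

#### A.3.1 Proof of Lemma 1

The first inequality follows from $\psi_t^\top H_t^{-1}\psi_t\le q_t$.

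Taking determinants in $(1-\alpha_t)G_t=G_{t+1}-\alpha_t\psi_t\psi_t^\top$ gives $(1-\alpha_t)^d\det G_t=(1-\alpha_tq_t)\det G_{t+1}$. Hence
$$\alpha_tq_t\le\log\det G_{t+1}-\log\det G_t+C\alpha_t.$$
Summing proves the second inequality.

With two actions, each score at $s$ is a multiple of $\chi(s,1)-\chi(s,2)$, and the multiplier has absolute value in $[\pi_{\min},1]$. List these difference vectors, together with an orthonormal eigenbasis of $G_0$, as $m_1,\dots,m_k$. Then $H_t=\sum_i\omega_im_im_i^\top$ with $\omega_i\ge0$. The Cauchy–Binet formula gives
$$u^\top H_t^{-1}m_j=\frac1{\det H_t}\sum_{|\mathcal T|=d-1}\Big(\prod_{i\in\mathcal T}\omega_i\Big)\det(u,m_{\mathcal T})\det(m_j,m_{\mathcal T}),$$
where $m_{\mathcal T}$ denotes the columns indexed by $\mathcal T$.

There are finitely many determinants $\det(m_j,m_{\mathcal T})$, and they do not depend on $t$. Each is therefore at most $C$ times its square in absolute value. Maximising over unit vectors $u$ yields $\|H_t^{-1}m_j\|\le Cm_j^\top H_t^{-1}m_j$. The lower bound on the multipliers gives the last claim. ∎

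#### A.3.2 Proof of Lemma 2

Let $N=\lceil n^\nu\rceil$. Consider the blocks $[n+kN,n+(k+1)N)$, $k\in\mathbb Z$, contained in $[n/2,3n]$. On them, $c\le\alpha_tN\le C$. Call a block *good* if the sum of $\psi_t\psi_t^\top$ over it is at least $c_0NI$, and *bad* otherwise.

For small $c_0$, a block is bad with conditional probability at most $e^{-cN}$, given any history at its start. To see this, note that any given state is reached within $|S|$ steps with probability at least $c$, however the actor moves. By Azuma's inequality, every state is visited at least $cN$ times, except with probability $Ce^{-cN}$. Assumption 4 then gives $\sum_tF_{\theta_t}(s_t)\succeq cNI$. Applying Azuma's inequality to the entries of $\sum_t(\psi_t\psi_t^\top-F_{\theta_t}(s_t))$ proves the assertion. It follows that
$$P(\text{more than }j\text{ blocks are bad})\le(3ne^{-cN})^{j+1}\le e^{-cN(j+1)/2}.\tag{9}$$

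At the end of a good block, $G_t\succeq cI$. We can therefore choose $g_0$ so that the next block contains no degenerate time.

Suppose that at most $j$ blocks are bad, where $jN\le n/4$. Every degenerate time in $[n,n')$ lies in an interval made up of a maximal run of bad blocks and the block after it. Each such run is preceded by a good block inside $[n/2,3n]$, so the interval starts with $G_t\succeq cI$.

These intervals have total length at most $2jN$. By Lemma 1, the sum of $q_t$ over them is at most $CjN$. On them, $\lambda_{\min}(H_t)\ge c\max\{e^{-Cj},\kappa_n\}$. Lemma 1 and Cauchy–Schwarz give
$$\sum_{n\le t<n'}J_t\le Cn^{\nu-\sigma}j\min\{e^{Cj},\kappa_n^{-1/2}\}.\tag{10}$$

Put $X=\varepsilon^2n^{\sigma-\nu}$ and take
$$j=\big\lfloor c_3\max\{\log(1+X),X\sqrt{\kappa_n}\}\big\rfloor$$
with $c_3$ small. Then $jN\le c_3XN\le n/4$. If the first term attains the maximum, then $je^{Cj}\le e^{(C+1)j}-1\le X$. Otherwise $j\kappa_n^{-1/2}\le X$. In both cases (10) is at most $C\varepsilon^2$. Since $N(j+1)\ge c_3\Lambda_n(\varepsilon)/2$, inequality (9) proves the general claim.

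With two actions, the last part of Lemma 1 replaces the right side of (10) by $Cn^{\nu-\sigma}j$. Now take $j=\lfloor c_3X\rfloor$. ∎

#### A.3.3 Proof of Lemma 3

The matrices $P_\theta$ form a compact family of irreducible matrices. Hence $\mu_\theta$ and $Z_\theta=(I-P_\theta+\mathbf 1\mu_\theta^\top)^{-1}$ are bounded and Lipschitz in $\theta$. Assumptions 2–4 give the same properties for $L$, $v^*$, $F$ and $F^{-1}$.

Collect the fast variables as $w=(\hat L,v,G)$. Let $K=c_\gamma/c_\alpha$, and use the norm $\|w\|^2=\hat L^2/(K\lambda)+\|v\|^2+\|G\|_{\rm Frob}^2$ with its inner product. Put
$$e=\theta-\theta^*,\qquad u=w-(L(\theta),v^*(\theta),F(\theta))=(u^L,u^v,u^G).$$
For a transition $(s,a,s')$, let $\delta$ be the TD error computed from $w$, let $\psi=\psi_\theta(s,a)$, and set
$$f=\delta F(\theta)^{-1}\psi,\qquad g=\big(K(r(s,a)-\hat L),\ \delta\phi(s),\ \psi\psi^\top-G\big).$$
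A bar denotes the mean under $E_\theta$, and a subscript $t$ on these quantities denotes evaluation along the algorithm.

We have $\bar g=(-Ku^L,\ \mathbf A_\theta u^v-u^LE_\theta\phi(s),\ -u^G)$. Young's inequality, the policy gradient theorem and Assumption 5 give
$$\langle u,\bar g\rangle\le-c\|u\|^2,\qquad\langle e,\bar f\rangle\le-m\|e\|^2+C\|e\|(\|u\|+\epsilon_{\rm app}).$$
At every time, $\|\theta_{t+1}-\theta_t\|\le C(\beta_t+J_t)$. Since $\Gamma$ is nonexpansive and fixes $v^*(\theta_t)$,
$$\|u_{t+1}\|^2\le(1-c\alpha_t)\|u_t\|^2+2\alpha_t\langle u_t,g_t-\bar g_t\rangle+C(\alpha_t^2+\beta_t+J_t).\tag{11}$$

At a nondegenerate time, $\|H_t^{-1}-F(\theta_t)^{-1}\|\le C(\|u_t\|+\alpha_t+\kappa_t)$. Expanding the square and using Young's inequality gives
$$\|e_{t+1}\|^2\le(1-m\beta_t)\|e_t\|^2+2\beta_t\langle e_t,f_t-\bar f_t\rangle+C\beta_t(\|u_t\|^2+\Delta_n^2)+CJ_t.\tag{12}$$
At a degenerate time (12) also holds, because $J_t\ge\beta_t$ and $\|e_{t+1}\|^2\le\|e_t\|^2+CJ_t$.

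Put $\eta=\beta_n/\alpha_n$, $U_t=\|e_t\|^2+\|u_t\|^2$ and $W_t=\|e_t\|^2+k_1\eta\|u_t\|^2$. On $[n,n']$ the step sizes vary only by bounded factors. For a large constant $k_1$, inequalities (11) and (12) therefore give
$$W_{t+1}\le W_t-2c_2\beta_nU_t+\beta_n\Xi_t+C\beta_n\Delta_n^2+CJ_t,$$
where $\Xi_t$ is the following function of $(\theta,w,s,a,s')$, evaluated along the algorithm:
$$\Xi_t=2\frac{\beta_t}{\beta_n}\langle e,f-\bar f\rangle+2k_1\frac{\alpha_t}{\alpha_n}\langle u,g-\bar g\rangle.$$

For fixed $(\theta,w)$, the function $\hat\Xi_t(s)=E_\theta[\Xi_t|s]$ has stationary mean zero. Thus $\Phi_t(\theta,w,\cdot)=Z_\theta\hat\Xi_t$ solves the Poisson equation $\Phi_t-P_\theta\Phi_t=\hat\Xi_t$. Define
$$M_t=\Xi_t+\Phi_t(\theta_t,w_t,s_{t+1})-\Phi_t(\theta_t,w_t,s_t),\qquad Y_t=W_t+\beta_n\Phi_t(\theta_t,w_t,s_t).$$
Then $E[M_t|\mathcal F_t]=0$, $|M_t|\le C\sqrt{U_t}$ and $|Y_t-\|e_t\|^2|\le C\eta\le C\Delta_n^2$.

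The function $\Phi_t$ is Lipschitz in $(\theta,w)$ on bounded sets, and it changes by $O(1/n)$ when $t$ increases by one. Hence
$$|\Phi_{t+1}(\theta_{t+1},w_{t+1},s)-\Phi_t(\theta_t,w_t,s)|\le C(\alpha_n+J_t).$$
Substituting this bound and using $Y_t\le U_t+C\Delta_n^2$ proves (1).

For ordinary actor-critic, omit $G$ and take $f=\delta\psi$. The calculation for nondegenerate times then applies at every time. ∎

#### A.3.4 Proof of Lemma 4

Let $\Phi$ solve the matrix-valued Poisson equation $\Phi-P_{\theta^*}\Phi=F_{\theta^*}(\cdot)-F(\theta^*)$. Lipschitz continuity gives
$$\psi_i\psi_i^\top-F(\theta^*)=M_i'+\Phi(s_i)-\Phi(s_{i+1})+O(\|e_i\|),$$
where the $M_i'$ are bounded martingale differences.

The weight of time $i$ in $G_t$ is $\omega_i=\alpha_i\prod_{i<k<t}(1-\alpha_k)$. The initial value and the times before $t/2$ have total weight $o(1)$. For large $i$ the weights increase, because $1/\alpha_{i+1}-1/\alpha_i\le1$.

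Summation by parts therefore bounds the contribution of the differences of $\Phi$ by $C\alpha_t$. By Azuma's inequality, the martingale contribution exceeds any fixed $\varepsilon>0$ with probability at most $Ce^{-c\varepsilon^2/\alpha_t}$. The Borel–Cantelli lemma completes the proof for $G_t$. For $L_t$, use $r$ and $\gamma_t$ in place of $\psi\psi^\top$ and $\alpha_t$. ∎

### A.4 Verification of the Examples

Assumptions 1 and 2 are immediate. Uniform transitions give $\mathbf A_\theta=-\frac14I$ and $V^\theta(s)=\sum_a\pi_\theta(a|s)r(s,a)-L(\theta)$. The vector $V^\theta$ has zero sum and norm at most 2. It is therefore represented exactly by a point of $\mathcal V$, and that point solves the TD equation. Thus Assumption 3 holds and $\epsilon_{\rm app}=0$.

**Examples 1 and 2.** First set all rewards at $\bar s$ to 1. Then
$$L(\theta)=\frac14\Big(1+\sum_{i=1}^d\frac{d-1}{d-1+2\cosh\theta_i}\Big).$$
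At zero the gradient vanishes, the Hessian is a negative multiple of $I$, and $F$ is a positive multiple of $I$. In particular, Assumption 4 holds.

On a small ball, the Jacobians of $\nabla L$ and $F^{-1}\nabla L$ both have negative definite symmetric parts. This gives strong concavity and Assumption 5. A sufficiently small change in $r(\bar s,a_0)$ preserves these properties and keeps the maximiser in the interior.

**Example 3.** States 1 and 3 give Assumption 4. Since $\nabla^2L(0)=-\frac14I$, the objective is strongly concave for small $r_0$.

Put $\omega_s=\operatorname{sech}^2\ell_s$ and $\mathsf M=\sum_{s\le3}\omega_s\nabla\ell_s\nabla\ell_s^\top=I+O(\|\theta\|^2)$. By Sherman–Morrison,
$$F(\theta)^{-1}\nabla L(\theta)=-\frac{\omega_4\mathsf M^{-1}\nabla\ell_4}{1+\omega_4\nabla\ell_4^\top\mathsf M^{-1}\nabla\ell_4}.$$
Since $y\ge0$ on $\Theta$, for small $r_0$ we have
$$\langle\mathsf M^{-1}\nabla\ell_4,\theta\rangle=y+\|\theta\|^2+O(\|\theta\|^3)\ge\tfrac12\|\theta\|^2.$$
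This proves Assumption 5. ∎
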